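# The Cause or the Confounder? A Two-Tangent Proof of the Shmueli–Yahav Theorem on Simpson's Paradox and Classification Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classification trees can be used to screen data for Simpson's paradox. The justification is a theorem of Shmueli and Yahav: when a binary outcome, cause and confounder exhibit the paradox, splitting on the confounder leaves no more impurity than splitting on the cause, for every concave impurity function. This paper proves the theorem by averaging a single tangent-line inequality. The proof needs neither the ordering of conditional probabilities nor the auxiliary impurity function of the original argument, and the companion result for Pearson's $\chi^2$ follows from the Gini case. With the outcome and cause still binary, the same proof covers a confounder with any finite number of categories.

## 1. Simpson's Paradox and the Order of Splits

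A decision maker who compares two groups must choose how far to disaggregate the data. The choice can determine the answer, because the group with the lower outcome rate overall may have the higher rate in every subpopulation. This is Simpson's paradox (Simpson (1951); Blyth (1972)). Shmueli and Yahav (2014, 2018) proposed detecting it by growing a tree for the outcome $Y$ and checking whether a potential confounder $Z$ appears above the cause $X$. The question behind their method is therefore: *why should a reversal make the tree prefer the confounder?*

The literature offers several necessary conditions for a reversal. Cornfield et al. (1959) gave conditions in terms of relative risks, which Schield (1999) connected to the paradox. Sarkar and Bandyopadhyay (2021) review and extend conditions based on odds ratios and directions of association. Knaeble and Dutter (2015, Theorem 4.1) show that the product of the multiple correlations of $X$ and of $Y$ with the category indicators of $Z$ must exceed $|\mathrm{corr}(X,Y)|$. Their bound answers the question for the Gini index, which is a multiple of a variance, but does not address entropy or other impurity functions.

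For general concave impurity, the only earlier proof known to me is that of Theorem 1 in Shmueli and Yahav (2014).[^1] It first shows, through two intermediate statements, that five probabilities fall in a particular order. It then replaces part of the impurity function by a chord and applies concavity to the modified function. A separate calculation handles $\chi^2$-based trees. The chord step could be shortened by citing standard facts on mean-preserving spreads, but the ordering would still have to be proved.

The proof given here removes both steps. It bounds the difference in impurity from below by a product of two factors. The aggregate half of the paradox gives the sign of one factor, and the disaggregate half gives the sign of the other. The tool itself is classical: tangent lines underlie the usual proof of Jensen's inequality, the theory of proper scoring rules (Savage (1971)), and work on optimal tree partitions (Chou (1991); Burshtein et al. (1992)). The contribution is to apply it to the paradox at the two aggregate rates.

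Section 2 sets out the splitting criteria. Section 3 presents the result, and Section 4 describes what the proof adds for multi-category confounders. Section 5 compares the two proofs. All proofs are in the Appendix, where the main one occupies Section A.1.

[^1]: All comparisons refer to the 2014 working paper. I have not examined the full text of the 2018 journal version.

## 2. Classification Trees: Impurity vs. Test-Based Splitting

Let $X$ and $Y$ take values in $\{0,1\}$ and let $Z$ take finitely many values. Probabilities may be population values or sample proportions. Each pair $(x,z)$ is assumed to have positive probability, so that the following outcome rates are defined:

$$
p_x=P(Y=1\mid X=x),\qquad q_z=P(Y=1\mid Z=z),\qquad r_{xz}=P(Y=1\mid X=x,Z=z).
$$

### 2.1. Splitting by Impurity

An impurity function is a concave function $\phi:[0,1]\to\mathbb R$. Entropy and the Gini index $\phi(t)=2t(1-t)$ are strictly concave examples. The impurity of a split is the weighted average of the impurities of its nodes. Thus the root, the split on $X$ and the split on $Z$ have impurities

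$$
I(Y)=\phi(E[Y]),\qquad I(X)=E[\phi(p_X)],\qquad I(Z)=E[\phi(q_Z)].
$$

The tree chooses the split with the lowest impurity. A full-grown tree continues as long as some split reduces impurity.

### 2.2. Splitting by a Test of Independence

A test-based tree computes Pearson's statistics $\chi^2_X$ and $\chi^2_Z$ for the tables of $Y$ against $X$ and against $Z$, and chooses the smaller p-value. A full-grown tree continues as long as some statistic is positive.

## 3. Simpson's Paradox and Tangent Lines: Single Confounder Case

Simpson's paradox is the condition

$$
p_1<p_0\qquad\text{and}\qquad r_{1z}>r_{0z}\ \text{ for every } z. \tag{1}
$$

The version with all inequalities reversed becomes (1) on exchanging the labels of $X$. Shmueli and Yahav's theorem states that, for binary $Z$, condition (1) implies $I(Z)\le I(X)\le I(Y)$.

The second inequality is Jensen's. For the first, let $s_1$ and $s_0$ be the slopes of tangent lines to $\phi$ at $p_1$ and $p_0$, and put

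$$
D=E[X(Y-q_Z)]=\sum_z P(X=1,Z=z)\,(r_{1z}-q_z). \tag{2}
$$

In a sample of size $N$, the quantity $ND$ is the observed-minus-expected count of Cochran (1954) and Mantel and Haenszel (1959). Section A.1 shows that

$$
I(X)-I(Z)\ \ge\ (s_1-s_0)\,D. \tag{3}
$$

The first factor is nonnegative because $p_1<p_0$ and the slopes of a concave function do not increase. The second is positive because the group $X=1$ has an above-average rate in every stratum.

For binary $Z$, with either a strictly concave impurity or the $\chi^2$ criterion, the full-grown tree on $X$ and $Z$ therefore splits first on $Z$ and then on $X$ (Corollary 2). Shmueli and Yahav call this a *type 4* tree.

### 3.1. Example 1: Death Sentence Rates

Consider the 326 murder cases of Radelet (1981), which Shmueli and Yahav also use. Here $Y=1$ denotes a death sentence, $X=1$ a black defendant, and $Z$ the victim's race. Table 1 satisfies (1).

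**Table 1.** *Death sentences / cases*

| Defendant | White victim | Black victim | Total |
|---|---|---|---|
| Black | 11/63 | 6/103 | 17/166 |
| White | 19/151 | 0/9 | 19/160 |

Black defendants received 17 death sentences, against 14.35 expected from the rates $q_z$, so $D\approx 2.65/326$. For the Gini index, $s_1-s_0=4(p_0-p_1)\approx0.065$. Inequality (3) guarantees a gap of at least $0.0005$. The actual impurities are $I(Z)\approx0.1931$, $I(X)\approx0.1963$ and $I(Y)\approx0.1965$.

## 4. Multi-Category Confounders and Partial Paradoxes

The proof does not depend on the number of categories of $Z$. Nor does it need a reversal in every category. Writing $q_z$ as a weighted average of $r_{0z}$ and $r_{1z}$ turns (2) into

$$
D=\sum_z w_z\,(r_{1z}-r_{0z}),\qquad w_z=\frac{P(X=1,Z=z)\,P(X=0,Z=z)}{P(Z=z)}. \tag{4}
$$

It suffices that $p_1<p_0$ and $D>0$, which is a reversal in the least-squares sense of Knaeble and Dutter (2015). Under this condition, and for strictly concave $\phi$, even a tree restricted to two-way splits prefers some grouping of the categories of $Z$ to $X$ (Theorem 2).

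### 4.1. Example 2: Berkeley Admissions

The Berkeley data lie outside the original theorem, since there are six departments and only four reverse the aggregate comparison. Let $X=1$ denote a female applicant, so that $p_1<p_0$. Table 2 is computed from Table 4 of Shmueli and Yahav (2014).

**Table 2.** *Terms of Equation (4), by department*

| | A | B | C | D | E | F |
|---|---|---|---|---|---|---|
| $Nw_z$ | 95.5 | 23.9 | 209.9 | 197.4 | 128.5 | 178.1 |
| $r_{1z}-r_{0z}$ | 0.20 | 0.05 | −0.03 | 0.02 | −0.04 | 0.01 |

These values give $ND\approx14.6$. Rounding in the published percentages changes this by less than $8.4$, so $D>0$. For every strictly concave impurity, a tree that searches all two-way groupings of departments must therefore make its first split on department rather than gender.

## 5. Discussion

The new proof differs from the original in three ways:

1. **No ordering of the rates is derived.** The original needs its Corollary 1, Observation 1 and Corollary 2 to place $p_0$ and $p_1$ between the two values of $q_z$. Here $p_x$ and $q_z$ are never ranked against each other, which is why the number of categories is irrelevant.
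2. **No modified impurity function is constructed.** The tangent-line inequality is applied to $\phi$ itself.
3. **One argument serves both kinds of tree.** The $\chi^2$ comparison is the Gini case.

Two limits should be noted. First, all results here concern a binary outcome and a binary cause, as does the original theorem.

Second, the confounder must be available to the tree as one variable. Take any paradox with binary $Z$, let $Z_1$ be a fair coin independent of $(X,Y,Z)$, and set $Z_2=Z+Z_1 \bmod 2$. All four strata of $(Z_1,Z_2)$ show the reversal. Yet each $Z_i$ alone is independent of $Y$, so a tree on $X,Z_1,Z_2$ with strictly concave impurity splits first on $X$. A top split on $X$ thus does not exclude a paradox produced jointly by several confounders.

## Appendix: Proof that the Confounder Splits First

### A.1. Impurity-Based Trees

**Proof objective:** to obtain Shmueli and Yahav's Theorem 1, which is the case of binary $Z$ in the theorem below.

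Besides Jensen's inequality, only the textbook tangent-line property is used. At each $p\in(0,1)$, a concave function has a tangent (supporting) line: there is a slope $s$ with $\phi(p)-\phi(t)\ge s(p-t)$ for all $t\in[0,1]$. These slopes are nonincreasing in $p$, and strictly decreasing if $\phi$ is strictly concave. Differentiability is not required.

**Theorem 1:** *Let $X$ and $Y$ be binary, let $Z$ take finitely many values, and suppose that Simpson's paradox (1) holds. Then for every concave $\phi:[0,1]\to\mathbb R$,*

$$I(Z)\le I(X)\le I(Y).$$

*Both inequalities are strict if $\phi$ is strictly concave.*

**Proof of Theorem 1:** Each $q_z$ is an average of $r_{0z}$ and $r_{1z}$ with positive weights, so $q_z<r_{1z}$. Hence

$$D=E[X(Y-q_Z)]=\sum_z P(X=1,Z=z)(r_{1z}-q_z)>0.$$

Since $r_{1z}>0$ and $r_{0z}<1$, we have $0<p_1<p_0<1$. So $\phi$ has tangent lines at $p_1$ and $p_0$, with slopes $s_1\ge s_0$. Then

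$$
\begin{aligned}
I(X)-I(Z)&\ \ge\ E[s_X\,(p_X-q_Z)] &&\text{by the tangent line at } p_X,\\
&\ =\ E[s_X\,(Y-q_Z)] &&\text{since } p_X=E[Y\mid X],\\
&\ =\ (s_1-s_0)\,D\ \ge\ 0 &&\text{since } s_X=s_0+(s_1-s_0)X \text{ and } E[Y-q_Z]=0.
\end{aligned}
\tag{5}
$$

Jensen's inequality gives $I(X)\le\phi(E[p_X])=I(Y)$. If $\phi$ is strictly concave, then $p_1<p_0$ makes both $s_1\ge s_0$ and Jensen's inequality strict. ∎

### A.2. $\chi^2$ Statistic-Based Trees

**Proof objective:** to deduce the $\chi^2$ comparison from the Gini case, and then the shape of the tree under either criterion.

**Corollary 1:** *If a sample satisfies (1), then $\chi^2_Z>\chi^2_X$. If $Z$ is binary, the split on $Z$ also has the smaller p-value.*

**Proof of Corollary 1:** Take $\phi(t)=2t(1-t)$ and $\pi=E[Y]\in(0,1)$. For a predictor $W$, let $m=E[Y\mid W]$. Then $I(Y)-I(W)=2E[(m-\pi)^2]$. Summing Pearson's statistic over the two outcome columns gives the classical identity (see Light and Margolin (1971))

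$$
\chi^2_W=N\,E\!\left[\frac{(m-\pi)^2}{\pi}+\frac{(m-\pi)^2}{1-\pi}\right]
=N\,\frac{E[(m-\pi)^2]}{\pi(1-\pi)}
=N\,\frac{I(Y)-I(W)}{I(Y)}. \tag{6}
$$

Theorem 1 gives $I(Z)<I(X)$, and hence $\chi^2_Z>\chi^2_X$. For binary $Z$, both statistics are referred to the $\chi^2$ distribution with one degree of freedom. ∎

**Corollary 2:** *Suppose that (1) holds with $Z$ binary. Under a strictly concave impurity or the $\chi^2$ criterion, the full-grown tree on $X$ and $Z$ splits first on $Z$, and then on $X$ in both branches.*

**Proof of Corollary 2:** The root splits on $Z$ by Theorem 1 or Corollary 1. In branch $z$ only $X$ remains, and $r_{1z}\ne r_{0z}$. By the strict form of Jensen's inequality, splitting on $X$ reduces every strictly concave impurity. By (6), applied within the branch, that split also has a positive $\chi^2$ statistic. ∎

### A.3. Two-Way Splits of a Multi-Category Confounder

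**Proof objective:** to establish the extension in Section 4, which is not needed for the original theorem. Assigning each category to its lower tangent line is the regrouping idea of Chou (1991) and Burshtein et al. (1992).

**Theorem 2:** *In the setting of Section 2, suppose that $p_1<p_0$, that $D>0$, and that $\phi$ is strictly concave. Then some split $S$ of the categories of $Z$ into two nonempty groups satisfies*

$$I(S)\le I(X)-(s_1-s_0)D<I(X).$$

**Proof of Theorem 2:** By (4), $r_{1z}>r_{0z}$ for some $z$, so again $0<p_1<p_0<1$. Let $\ell_x(t)=\phi(p_x)+s_x(t-p_x)$ be the two tangent lines, with $s_1>s_0$. Assign each category $z$ to an index $g(z)\in\{0,1\}$ that minimizes $\ell_{g(z)}(q_z)$. Put $S=g(Z)$ and $m=E[Y\mid S]=E[q_Z\mid S]$. Then

$$
I(S)=E[\phi(m)]\le E[\ell_S(m)]=E[\ell_S(q_Z)]\le E[\ell_X(q_Z)]=I(X)-(s_1-s_0)D.
$$

After the definition of $I(S)$, the steps use $\phi\le\ell_x$, the fact that each $\ell_x$ is affine, the choice of $g$, and the two equalities in (5). Finally, $I(S)<I(X)\le I(Y)$ shows that $S$ is not constant, so both groups are nonempty. ∎
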